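\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[space]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\C}{\set{C}}
\newcommand{\Csep}{\set{C}_{\mathrm{sep}}}
\newcommand{\A}{\set{A}}
\newcommand{\B}{\set{B}}
\newcommand{\Lab}{\set{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GF}{\mathbb{F}_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks[4]

\begin{document}
\title{Joint Cache-Channel Coding Beyond Piggybacking:\\ Exponential Gains from Long Packets under Restricted Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the capacity-memory region of an erasure broadcast channel with receiver caches, in the formulation of Timo and Wigger, which allows unequal message rates and any set of feasible demands. The known joint cache-channel codes for this channel rest on piggybacking. Their rate-memory regions, like the known outer bounds, are proportional to the packet length. We show that the true region need not be, even up to a constant factor. For every $F\ge2$ we construct a system, with restricted demands and very many receivers, in which shortening the packets from $F$ to $f$ bits divides the largest achievable multiple of a given rate vector by at least $2^{(F-f)/2}/5$. The converse covers all codes and all cache placements. With $L$ distinct erasure probabilities, separate cache and channel coding lengthens the delivery by a factor of at most $L$. On suitable systems with long packets, every scheme whose region is proportional to the packet length loses a factor arbitrarily close to $L$ as well. A strict loss already occurs with seven receivers, for any two distinct erasure probabilities below one.
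\end{abstract}

\section{Introduction}

Suppose that a server delivers files to many receivers over a congested network that drops packets, and that each receiver has filled a cache before the demands were known. Over a noiseless link, the caches create multicasting opportunities \cite{MN}. Timo and Wigger \cite{TW} found that they do more when the receivers lose packets at different rates. Data intended for a strong receiver can be \emph{piggybacked}, at no cost, on the codeword of a weak receiver that has this data in its cache. Separate cache and channel coding is therefore suboptimal. They posed the problem of finding the \emph{capacity-memory region} of the erasure broadcast channel (BC), for arbitrary message rates, cache sizes and feasible demands.

The closest later works are \cite{SWT,AG,SWY}. They combine piggybacking, a form of Tuncel's code \cite{Tuncel}, with better placements and with superposition coding, and \cite{SWT,SWY} give converses that are tight in several regimes. Two basic questions remain. How large can the gain of joint coding be? And does piggybacking capture it, at least approximately?

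Our starting point is a feature that the inner and outer bounds of \cite{TW,SWT,AG,SWY} share on the erasure BC: they are proportional to the number $F$ of bits in a packet. This looks harmless, since the true region has the same property when all erasure probabilities are equal. Our main contribution is to show that the property can fail by an exponential factor. We prove the following.
\begin{itemize}
\item For each channel, the largest factor by which joint coding can shorten the delivery is an explicit number $\Gamma$. It is at most the number $L$ of distinct erasure probabilities (Proposition~\ref{prop:gamma}).
\item For each $L$ and all large $F$, there are systems on which every scheme with a region proportional to $F$ loses a factor close to $L$. There, piggybacking is essentially no better than separation (Corollary~\ref{cor:piggy}).
\item For each $F$, there is a system whose capacity, measured along a fixed rate vector with fixed caches, grows exponentially as the packet length goes from $1$ to $F$ (Corollary~\ref{cor:exp}).
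\end{itemize}
In particular, no formula in the point-to-point capacities describes the capacity-memory regions of all systems to within a constant factor. The first result is elementary. The other two follow from Theorem~\ref{thm:main}. Their systems have restricted demand sets, unequal rates, very many receivers and messages, and small, widely separated reception probabilities. We make no such claim for the case in which all demands are feasible.

The reason for the gain is as follows. A weak receiver cannot decode the high-rate signals of stronger receivers, so it must avoid those that it has not cached. The bits of a packet are erased together, and so the receiver can do this by projecting each packet onto a suitable direction. An $F$-bit packet offers $2^F-1$ directions, and all receivers can use their own at the same time. A one-bit packet offers only one. The work lies in proving that no code, however long or nonlinear, can make up for this.

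Several ingredients are borrowed. Our scheme uses a linear index code \cite{BBJK} as an inner code and one outer channel code per message; this architecture appears for Gaussian channels in \cite{NHV}. The side-information pattern comes from Peeters' graphs \cite{Peeters}. Lemma~\ref{lem:spectral} is a spectral bound of the type of Lov\'asz's theta function \cite{Lovasz}, which Chlamt\'a\v{c} and Haviv evaluated on those graphs \cite{CH}. The converse also uses EXIT functions \cite{AKB}, conditionally independent copies \cite{ZY}, and the idea of removing dependence by conditioning on random samples \cite{Aldous,Montanari,RT}. To our knowledge, the resulting converse and the exponential dependence on the packet length are new.

\section{Problem Definition}

\subsection{Library, caches and channel}

We use the model of \cite{TW}. There are $K$ receivers and $D$ independent messages, and $W_d$ consists of $nR_d$ uniform bits. Receiver~$k$ caches a function $Z_k$ of the library that takes at most $2^{nM_k}$ values. A demand $(d_1,\ldots,d_K)$ from a known feasible set $\set{D}\subseteq\{1,\ldots,D\}^K$ is then revealed to everyone.

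The transmitter sends $n$ packets $X_1,\ldots,X_n\in\GF^F$, which may be any function of the library and the demand. The channel is memoryless and has no feedback. Receiver~$k$ obtains each packet with probability $c_k:=1-\delta_k$ and sees an erasure otherwise. We order the receivers so that
\begin{equation*}
0=:c_0<c_1\le\cdots\le c_K\le1 .
\end{equation*}
Receiver~$k$ must recover $W_{d_k}$ from its outputs and $Z_k$. We call the data $(K,D,\set{D},c_1,\ldots,c_K)$ a \emph{system}. The packet length is not part of the system.

\subsection{Achievable rate-memory tuples}

A tuple $(\bR,\bM)=(R_1,\ldots,R_D,M_1,\ldots,M_K)$ is \emph{achievable} if the probability that some receiver errs for some feasible demand can be made arbitrarily small with large $n$. The capacity-memory region $\C(F)$ is the closure of the set of achievable tuples. By the union bound, it depends only on the marginal channels. Multiplying a region by a scalar scales both rates and caches. This corresponds to changing the delivery time for fixed files and caches.

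\subsection{Separate and bitwise codes}

In a \emph{separate} code, the transmitter maps the library to $K$ bit strings, and receiver~$k$ decodes from its cache and the first $k$ strings. For each demand, the rates $r_k$ of the strings must lie in the degraded message set capacity region \cite[Prop.~1]{TW}, that is,
\begin{equation}\label{eq:dms}
\sum_{k=1}^K\frac{r_k}{Fc_k}\le1 .
\end{equation}
Let $\Csep(F)$ be the closure of the set of tuples achieved in this way. Rescaling the blocklength shows that $\Csep(F)=F\,\Csep(1)$.

A \emph{bitwise} code runs $F$ copies of an arbitrary code for one-bit packets, one copy in each bit position. Such codes achieve $F\,\C(1)$.

Call a family of regions $\set{R}(F)$ \emph{homogeneous} if $\set{R}(F)=F\,\set{R}(1)$. Every homogeneous inner bound is contained in $F\,\C(1)$. This covers any time-sharing of piggyback or Tuncel codes on top of any cache code, since each of their decoding conditions compares an entropy rate with a fraction of some $Fc_k$.

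\begin{proposition}\label{prop:gamma}
Let $\Gamma:=\sum_{k=1}^K(1-c_{k-1}/c_k)$. For every system,
\begin{equation}\label{eq:chain}
\Csep(F)\subseteq F\,\C(1)\subseteq\C(F)\subseteq\Gamma\,\Csep(F).
\end{equation}
If $\set{D}$ contains all common demands $(d,\ldots,d)$, then $\Gamma$ cannot be replaced by a smaller number. If there are $L$ distinct erasure probabilities, then $\Gamma\le L$.
\end{proposition}

\begin{IEEEproof}
The first two inclusions follow from the remarks above. For the third we replace the channel by bit-pipes, in the spirit of \cite{KEM}. Take a sequence of reliable codes, and couple the erasures so that the sets of received slots are nested, $\emptyset=\set{I}_0\subseteq\set{I}_1\subseteq\cdots\subseteq\set{I}_K$. By the law of large numbers and Markov's inequality, some realisation of these sets has vanishing conditional error probability and satisfies $|\set{I}_k\setminus\set{I}_{k-1}|\le n(c_k-c_{k-1})+o(n)$ for all $k$. Fix it, and let the $k$-th string consist of the packets in $\set{I}_k\setminus\set{I}_{k-1}$. These strings satisfy \eqref{eq:dms} at blocklength $\Gamma n+o(n)$.

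The sum defining $\Gamma$ has $L$ nonzero terms, each at most one. Tightness is shown in Section~\ref{sec:ex1}.
\end{IEEEproof}

\section{Motivating Examples}

The next two examples separate the regions in \eqref{eq:chain}.

\subsection{A gain that piggybacking attains}\label{sec:ex1}

Suppose that all common demands are feasible, and let $F=1$. Give every message the rate $R=\sum_kc_k$, and let $M_k=D(R-c_k)$. Split each message into $K$ parts of rates $c_1,\ldots,c_K$.

\textit{Caching phase:} Receiver~$k$ stores every part of every message except the $k$-th parts.

\textit{Delivery phase:} The transmitter sends a random codeword indexed by the $K$ missing parts. Receiver~$k$ knows all of them but its own, which has rate $c_k$.

\textit{Achievable rate-memory tuples:} It follows that $(\bR,\bM)\in\C(1)$. Now let a separate code deliver the same files with the same caches in time $\gamma n$. Let $n\bar r_k$ be the length of its $k$-th string, averaged over the $D$ common demands. Since $\sum_dH(W_d|Z_k)\ge n(DR-M_k)$, Fano's inequality gives $\bar r_1+\cdots+\bar r_k\ge c_k-o(1)$. With $1/c_{K+1}:=0$, we obtain
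\begin{equation*}
\gamma\ge\sum_k\frac{\bar r_k}{c_k}=\sum_k(\bar r_1+\cdots+\bar r_k)\Big(\frac1{c_k}-\frac1{c_{k+1}}\Big)\ge\Gamma-o(1).
\end{equation*}
Multiplying the tuple by $F$ completes the proof of Proposition~\ref{prop:gamma}.

\subsection{A gain that no bitwise code attains}\label{sec:ex2}

Fix $0<c_{\rm w}<c_{\rm s}\le1$, and take indices $j$ modulo $3$. The library holds three messages $A_j$ of rate $c_{\rm s}$, three messages $B_j$ of rate $c_{\rm w}$, a message $E$ of rate $2c_{\rm w}$, and an empty message. There are seven receivers, each with a \emph{home set} of messages:
\begin{center}
\begin{tabular}{lccc}
receiver & reception probability & home set & main request\\\hline
weak $j$ & $c_{\rm w}$ & $A_{j+1},A_{j+2},B_{j+2}$ & $B_{j+1}$\\
strong $j$ & $c_{\rm s}$ & $B_{j+1},A_{j+2},B_{j+2}$ & $A_{j+1}$\\
seventh & $c_{\rm w}$ & none & empty message
\end{tabular}
\end{center}
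Each cache size equals the total rate of the home set. The last column is the \emph{main demand}. In the other feasible demands, the seventh receiver requests $E$ and every other receiver requests any message of its home set. Let $F=2$.

\textit{Caching phase:} Each receiver stores its home set.

\textit{Delivery phase:} A request for $E$ is served by a point-to-point code. For the main demand, encode $A_j$ and $B_j$ with independent random binary codes into $a_j^n$ and $b_j^n$. Let $v_0,v_1,v_2$ be the nonzero vectors of $\GF^2$, and send
\begin{equation*}
X_i=\sum_j(a_{j,i}+b_{j,i})\,v_j .
\end{equation*}
The two receivers with index $j$ apply the nonzero linear functional that annihilates $v_j$, and then subtract what they have cached. Each is left with its own codeword, seen through its own erasures.

\begin{proposition}\label{prop:seven}
For all $0<c_{\rm w}<c_{\rm s}\le1$, the above tuple lies in $\C(2)$ but not in $2\,\C(1)$.
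\end{proposition}

The converse part is proved in Section~\ref{sec:sevenproof}.

\subsection{Discussion}

In the first example, the whole factor $\Gamma$ lies in the first inclusion of \eqref{eq:chain}. The second shows that the middle inclusion can be strict as soon as two erasure probabilities differ. We will see that the middle inclusion can also take up almost the whole factor.

\section{A Joint Cache-Channel Code Inside the Packet}\label{sec:code}

We now generalise the second example. Write $u\cdot v$ for the dot product on $\GF^F$.

\textit{Caching phase:} Receiver~$k$ stores the messages with indices in a set $\set{H}_k$.

\textit{Delivery phase:} Given the demand, call receiver~$k$ \emph{active} if $d_k\notin\set{H}_k$. Choose a vector $v_d\in\GF^F$ for each message and a vector $u_k\in\GF^F$ for each active receiver, such that
\begin{equation}\label{eq:zf}
u_k\cdot v_{d_k}=1,\qquad u_k\cdot v_d=0\quad\text{for all }d\notin\set{H}_k\cup\{d_k\}.
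\end{equation}
Encode each $W_d$ into $w_d^n\in\GF^n$ with its own i.i.d.\ uniform codebook, and send $X_i=\sum_dw_{d,i}v_d$.

\textit{Achievable rate-memory tuples:}
\begin{proposition}\label{prop:code}
Suppose that $M_k\ge\sum_{d\in\set{H}_k}R_d$ for all $k$. Suppose also that, for every feasible demand, \eqref{eq:zf} can be satisfied and $R_{d_k}\le c_k$ for every active $k$. Then, for $1\le f\le F$,
\begin{equation*}
\frac{2^f-1}{2^F-1}\,(\bR,\bM)\in\C(f).
\end{equation*}
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:zf}, an active receiver can compute $w_{d_k,i}$ from $u_k\cdot X_i$ and its cache. Share the time equally among the $f$-dimensional subspaces of $\GF^F$. In the slots of a given subspace, send the $f$ dot products of $X_i$ with a basis of that subspace. Each $u_k$ is nonzero, so it lies in a fraction $\sigma=(2^f-1)/(2^F-1)$ of the subspaces. With high probability, receiver~$k$ therefore learns $\sigma c_kn-o(n)$ bits of its codeword. This suffices at every rate below $\sigma c_k$.
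\end{IEEEproof}

\section{Capacity versus Packet Length}

\subsection{Result}

\begin{theorem}\label{thm:main}
Fix integers $F\ge2$ and $L\ge1$ and a real number $\Lambda\ge1$. There are a system with $L$ distinct erasure probabilities and all $c_k\le F^{-2}$, and a tuple $(\bR,\bM)$, such that the following hold for every $f\in\{1,\ldots,F\}$.
\begin{enumerate}
\item $\frac{2^f-1}{2^F-1}(\bR,\bM)\in\C(f)$. In particular, $(\bR,\bM)\in\C(F)$.
\item If $(\rho\bR,\Lambda\bM)\in\C(f)$, then
\begin{equation}\label{eq:main}
\rho\le\frac{f}{(F-\kappa)L}+3\cdot2^{(f-\kappa)/2}\qquad\text{for all }\kappa\in\{1,\ldots,F-1\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Sections~\ref{sec:ach}--\ref{sec:con}.
\end{IEEEproof}

The parameter $\Lambda$ shows that the converse survives an enlargement of all caches by any factor fixed in advance.

\begin{corollary}\label{cor:exp}
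Take $L=F2^F$, and let $\rho^\star(f)$ be the largest $\rho$ with $(\rho\bR,\bM)\in\C(f)$. Then $\rho^\star(F)\ge1$ and
\begin{equation*}
2^{-(F-f)-1}\le\rho^\star(f)\le5\cdot2^{-(F-f)/2},\qquad1\le f\le F.
\end{equation*}
\end{corollary}

\begin{IEEEproof}
The lower bounds are the first part of the theorem. For the upper bound, put $\kappa=F-1$ in \eqref{eq:main} and note that $f/L\le2^{-F}\le\frac12\,2^{-(F-f)/2}$.
\end{IEEEproof}

Thus, however long the packets of this system are, removing $30$ bits from them divides its capacity by more than $6000$. We have not determined the exact exponent, which lies between $1/2$ and $1$.

\begin{corollary}\label{cor:piggy}
Fix $L$ and $\epsilon>0$. For all sufficiently large $F$, the tuple $(\bR,\bM)\in\C(F)$ of Theorem~\ref{thm:main} satisfies $\frac1L(\bR,\bM)\in\Csep(F)$, whereas
\begin{equation*}
(\rho\bR,\Lambda\bM)\in F\,\C(1)\quad\text{implies}\quad\rho\le\frac{1+\epsilon}{L}.
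\end{equation*}
\end{corollary}

\begin{IEEEproof}
The first claim follows from Proposition~\ref{prop:gamma}. For the second, $(\rho\bR/F,\Lambda\bM)\in\C(1)$, so \eqref{eq:main} gives $\rho\le F/((F-\kappa)L)+3F2^{(1-\kappa)/2}$. With $\kappa=\lceil\sqrt F\rceil$, this tends to $1/L$.
\end{IEEEproof}

Over all packet lengths and all systems with $L$ erasure probabilities, the supremum of the loss of bitwise codes is therefore exactly $L$, the same as for separate codes. Likewise, every homogeneous outer bound contains $(\bR,\bM)/F$ for one-bit packets, and is loose there by a factor of at least $L/(1+\epsilon)$.

Next, consider the one-bit BC with reception probabilities $Fc_k$. It has the same point-to-point capacities and the same region \eqref{eq:dms} as the $F$-bit BC. Because $c_k\le F^{-2}$, we have $1-(1-c_k)^{F+1}\ge Fc_k$. Hence it can be simulated by repeating each bit $F+1$ times on the original one-bit BC, and its capacity-memory region lies in $(F+1)\,\C(1)$. So two erasure BCs with the same capacity region can have capacity-memory regions that differ by an arbitrarily large factor.

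\subsection{The system and proof of achievability}\label{sec:ach}

\textit{Parameters:} Let $\Lab:=\{1,\ldots,L\}\times(\GF^F\setminus\{0\})$ be the set of \emph{labels}. Let $\eta\in(0,F^{-2}]$ be a small number that depends only on $F$; it is fixed at the end of Section~\ref{sec:con}. Put
\begin{equation*}
S:=\lceil F2^{|\Lab|}/\eta\rceil,\qquad\gamma_s:=\eta^{LS+1-s}\quad(0\le s\le LS),\qquad c^{(\ell)}:=\gamma_{\ell S}\quad(1\le\ell\le L).
\end{equation*}
Further, put
\begin{equation*}
b(r):=(\Lambda|\Lab|+F+1)\,|\Lab|\,2^F(r+1)^{|\Lab|},\qquad r_0:=0,\qquad r_{s+1}:=r_s+\lceil b(r_s)/\gamma_0\rceil,\qquad J:=r_{LS+1}.
\end{equation*}

\textit{Library:} For each label $\mu=(\ell,v)$ there are $J$ messages $W_{\mu,1},\ldots,W_{\mu,J}$ of rate $c^{(\ell)}$.

\textit{Receivers:} A \emph{type} is a triple $\tau=(\ell,u,v)$ with $(\ell,v)\in\Lab$, $u\in\GF^F$ and $u\cdot v=1$. Its \emph{target} is the label $(\ell,v)$, and its set of \emph{known labels} is
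\begin{equation*}
\set{K}_\tau:=\{(\ell',v')\in\Lab:u\cdot v'=1\}\setminus\{(\ell,v)\}.
\end{equation*}
This set is nonempty because $F\ge2$. There is one receiver $(\tau,y)$ for each type $\tau$ and each $y\in\{1,\ldots,J\}^{\set{K}_\tau}$. Its reception probability is $c^{(\ell)}$. Its home set is $\{W_{\mu,y_\mu}:\mu\in\set{K}_\tau\}$, and its cache size is the total rate of the home set.

\textit{Demands:} There is one feasible demand for each $x\in\{1,\ldots,J\}^{\Lab}$. If $y$ agrees with $x$ on $\set{K}_\tau$, then receiver $(\tau,y)$ requests $W_{\mu,x_\mu}$, where $\mu$ is the target of $\tau$. Otherwise it requests a fixed member of its home set.

\textit{Achievability:} Each receiver caches its home set. For the demand $x$ and each $\mu=(\ell,v)$, assign the vector $v$ to $W_{\mu,x_\mu}$, and assign the zero vector to all other messages. An active receiver of type $(\ell,u,v)$ uses the vector $u$. Then \eqref{eq:zf} holds, and Proposition~\ref{prop:code} gives the first part of the theorem.

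\subsection{Three lemmas}\label{sec:lem}

Consider a sequence of reliable codes with $f$-bit packets, and a demand. Let $\pi$ be an independent uniform permutation of the slots, and let $T_i:=X_{\pi(i)}$. The demand may depend on further public randomness $\xi$, independent of $\pi$ and of the library. All entropies and conditional laws are conditioned on $(\pi,\xi)$ without mention. The variables $U,V,U'$ below are functions of the library and $\xi$. Entropies are in bits.

For $0\le m<n$, define
\begin{equation*}
e_U(m):=H(T_{m+1}|T^m,U)\in[0,f].
\end{equation*}
By the symmetry of $\pi$, this is nonincreasing in $m$. It does not increase when $U$ is enlarged, and $H(T^m|U)=\sum_{i<m}e_U(i)$.

Suppose that a receiver with reception probability $c$ and cache $Z$ decodes $W$. It sees a uniformly placed set of packets whose size is binomial, with mean absolute deviation $O(\sqrt n)$ from $m:=\lceil cn\rceil$. Fano's inequality therefore gives, for every $U$,
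\begin{equation}\label{eq:dec}
H(W|U)\le H(Z|U)+H(T^m|U)-H(T^m|U,W)+o(n).
\end{equation}

We work in the Hilbert space of random vectors indexed by the packet values $z\in\GF^f$, with inner product $\ip{\phi}{\phi'}:=\E\sum_z\phi(z)\phi'(z)$. For a given $m$, let $g$ be the indicator vector of $T_{m+1}$, so that $\|g\|=1$. Let $p_U$ be the conditional law of $T_{m+1}$ given $(T^m,U)$. It is an orthogonal projection of $g$. If $U$ is a function of $V$, then
\begin{equation}\label{eq:proj}
\ip{g}{p_V-p_U}=\|p_V-p_U\|^2,
\end{equation}
and Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\E\sum_z|p_V(z)-p_U(z)|\le\sqrt{2\,(e_U(m)-e_V(m))}.
\end{equation}
The first lemma is a bound in the opposite direction. It is the source of the exponential dependence on $f$.

\begin{lemma}\label{lem:info}
If $U$ is a function of $V$, then $e_U(m)-e_V(m)\le2^{f/2}\,\|p_V-p_U\|/\ln2$.
\end{lemma}

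\begin{IEEEproof}
The left side equals $\sum_z\E[p\log_2(p/q)]$, where $p=p_V(z)$ and $q=p_U(z)$. Condition on $(T^m,U)$. Then $p$ has mean $q$, which we may assume positive, and some variance $\sigma_z^2$. Jensen's inequality under the density $p/q$, followed by $\ln(1+y^2)\le y$ for $y\ge0$, gives
\begin{equation*}
\E[p\ln(p/q)\,|\,T^m,U]\le q\ln(1+\sigma_z^2/q^2)\le\sigma_z .
\end{equation*}
By the Cauchy--Schwarz inequality, $\E\sum_z\sigma_z\le2^{f/2}\|p_V-p_U\|$.
\end{IEEEproof}

Observing packets makes independent messages dependent. The next lemma shows that a further packet hardly feels this dependence on a range where $e_U$ is flat.

\begin{lemma}\label{lem:orth}
Let $U$ be a function of $V$, and let $m<m'<n$. If $\phi$ has entries in $[-1,1]$ and is a function of $(\pi,\xi,T^m,U')$, then
\begin{equation*}
\ip{p_V-p_U}{\phi}^2\le2\left(e_U(m)-e_U(m')+\frac{I(V;U'|U)+mf}{m'-m}\right).
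\end{equation*}
\end{lemma}

\begin{IEEEproof}
Draw $\tilde X^n$ from the conditional law of $X^n$ given $(T^m,V)$, conditionally independently of the library. Let $\tilde T_i:=\tilde X_{\pi(i)}$. This conditional law depends on $\pi$ only through its first $m$ values. Hence $H(\tilde T_i|T^m,U,U')$ is the same for all $i>m$. Moreover, $(T^m,U,\tilde T_{m+1}^{m'})$ has the same law as $(T^m,U,T_{m+1}^{m'})$. Therefore
\begin{align*}
I(V;U'|U)+mf&\ge I(V;U'|T^m,U)\\
&\ge I(\tilde T_{m+1}^{m'};U'|T^m,U)\\
&\ge(m'-m)\big(e_U(m')-H(\tilde T_{m+1}|T^m,U,U')\big),
\end{align*}
where the first inequality uses $H(T^m)\le mf$, the second is data processing, and the third uses the monotonicity of $e_U$ and subadditivity. Since $H(\tilde T_{m+1}|T^m,U)=e_U(m)$, the expression in parentheses in the lemma is at least $I(\tilde T_{m+1};U'|T^m,U)$.

Let $\tilde p$ be the law of $\tilde T_{m+1}$ given $(T^m,U,U')$. The law of $\tilde T_{m+1}$ given $(T^m,V,U')$ is $p_V$, so
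\begin{equation*}
\ip{p_V}{\phi}=\E\,\phi(\tilde T_{m+1})=\ip{\tilde p}{\phi}.
\end{equation*}
Its law given $(T^m,U)$ is $p_U$. Pinsker's inequality now yields $\ip{\tilde p-p_U}{\phi}^2\le2I(\tilde T_{m+1};U'|T^m,U)$.
\end{IEEEproof}

The last lemma is purely geometric.

\begin{lemma}\label{lem:spectral}
Let $N$ be a uniform $\kappa$-dimensional subspace of $\GF^F$, where $1\le\kappa<F$, and let $v$ be uniform outside $N$. Let $\psi$ be a finitely valued random element of a real Hilbert space, jointly distributed with $(N,v)$, such that $\ip{g}{\psi}=\|\psi\|^2$ for a fixed unit vector $g$. Suppose that, for an independent copy $(N',v',\psi')$, we have $|\ip{\psi}{\psi'}|\le\epsilon$ whenever $v\in N'$. Then
\begin{equation*}
\E\|\psi\|^2\le3\cdot2^{-\kappa}+2^F\sqrt\epsilon .
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Put $\nu:=2^F-1$ and $\beta:=(2^\kappa-1)/\nu$. For nonzero $w$, define
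\begin{equation*}
\alpha(N,w):=1-\mathbf{1}\{w\in N\}/\beta .
\end{equation*}
Consider the $\nu\times\nu$ matrix with entries $\E[\alpha(N,w)\alpha(N,w')]$. Its diagonal entries are $(1-\beta)/\beta$, its off-diagonal entries are all equal by symmetry, and its rows sum to zero. Its largest eigenvalue is thus $\nu(1-\beta)/(\beta(\nu-1))$. As a kernel between the $L^2$ spaces of the two uniform probability measures, $\alpha$ therefore has an operator norm satisfying
\begin{equation*}
\frac{\|\alpha\|^2}{1-\beta}=\frac{1}{\beta(\nu-1)}=\frac{\nu}{(\nu-1)(2^\kappa-1)}\le3\cdot2^{-\kappa}.
\end{equation*}

Let $a:=\E\|\psi\|^2=\ip{g}{\E\psi}$. The product $\alpha(N,v')\alpha(N',v)$ equals one unless $v\in N'$ or $v'\in N$, and it always differs from one by at most $4^F$. Hence
\begin{equation*}
a^2\le\|\E\psi\|^2=\E\ip{\psi}{\psi'}\le\E\big[\alpha(N,v')\alpha(N',v)\ip{\psi}{\psi'}\big]+4^F\epsilon .
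\end{equation*}
Define $\Psi(N,w):=\E[\psi|N,v=w]/(1-\beta)$ for $w\notin N$, and $\Psi(N,w):=0$ otherwise. Under the product of the uniform measures, the mean of $\|\Psi\|^2$ is at most $a/(1-\beta)$. The last expectation above is the quadratic form, evaluated at $\Psi$, of the kernel $\alpha(N,w')\alpha(N',w)$. Up to a swap of coordinates, this kernel is the tensor product of $\alpha$ and its transpose, so its norm is $\|\alpha\|^2$. We obtain $a^2\le3\cdot2^{-\kappa}a+4^F\epsilon$, and the claim follows.
\end{IEEEproof}

\subsection{Proof of converse}\label{sec:con}

Fix $f$ and $\kappa$, and take a sequence of reliable codes whose rates and cache sizes tend to $(\rho\bR,\Lambda\bM)$. The cache contents are arbitrary and need not resemble the home sets. Throughout, $n$ is large, and the constants in $O(\cdot)$ depend only on $F$.

\textit{Step 1: Side information.}
Let $\xi_\mu^j$, for $\mu\in\Lab$ and $0\le j\le r_{LS}$, be public, independent and uniform on $\{1,\ldots,J\}$. We consider the demand $x=(\xi^0_\mu)_\mu$. The remaining indices serve as random samples.

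A message carries one index, belonging to its label. A cache of type $\tau$ carries one index for each label in $\set{K}_\tau$. For $\A\subseteq\Lab$, let $G_\A^r$ be the list of all messages and caches obtained by setting each index, of label $\mu$ say, to one of
\begin{equation*}
\xi_\mu^0,\xi_\mu^1,\ldots,\xi_\mu^r\quad\text{if }\mu\in\A,\qquad\qquad\xi_\mu^1,\ldots,\xi_\mu^r\quad\text{if }\mu\notin\A .
\end{equation*}
The list grows with $\A$ and with $r$, and it has at most $|\Lab|2^F(r+1)^{|\Lab|}$ entries. Each entry has entropy at most $n(\Lambda|\Lab|+F+1)$; for a message, this is because some receiver decodes it. Thus $H(G_\A^r)\le nb(r)$.

If $\mu\notin\A$, then $G_\A^r$ does not involve $\xi_\mu^0$. The $J$ messages with label $\mu$ are independent, so for $r\le r_{LS}$,
\begin{equation}\label{eq:unknown}
I(W_{\mu,\xi_\mu^0};G_\A^r)\le nb(r)/J\le\gamma_0n .
\end{equation}

\textit{Step 2: A flat scale.}
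Let $m_s:=\lceil\gamma_sn\rceil$, and write $e(\A,s)$ for $e_U(m_s)$ with $U=G_\A^{r_s}$. This lies in $[0,f]$ and is nonincreasing in $s$. Fix a level $\ell$. The decrements $e(\A,s)-e(\A,s+1)$, summed over all $\A$ and $s$, total at most $f2^{|\Lab|}\le\eta S$. Hence some $s$ with $(\ell-1)S\le s<\ell S$ satisfies
\begin{equation}\label{eq:flat}
e(\A,s)-e(\A,s+1)\le\eta\qquad\text{for all }\A\subseteq\Lab .
\end{equation}
Fix such an $s$. Write $m,m',r,r'$ for $m_s,m_{s+1},r_s,r_{s+1}$, and write $p_\A$ for $p_U$ with $U=G_\A^r$.

\textit{Step 3: Near-orthogonality.}
Let $\A,\B\subseteq\Lab$ and $\mu\notin\A\cup\B$, and put $\A^+:=\A\cup\{\mu\}$. Let $\phi$ have entries in $[-1,1]$ and be a function of $(\pi,\xi,T^m,G_\B^r)$. We claim that
\begin{equation}\label{eq:orth}
|\ip{p_{\A^+}-p_\A}{\phi}|=O(\sqrt\eta).
\end{equation}

For $r<j\le r'$, let $G^{(j)}$ be the list $G_{\A^+}^r$ with $\xi_\mu^0$ replaced by $\xi_\mu^j$. By the chain rule,
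\begin{equation*}
\sum_{j=r+1}^{r'}I\big(G^{(j)};G_\B^r\,\big|\,G_\A^r,G^{(r+1)},\ldots,G^{(j-1)}\big)\le nb(r).
\end{equation*}
So the term for some $j$ is at most $\gamma_0n\le m$. Let $U$ be the conditioning variable of this term, and let $V:=(U,G_{\A^+}^r)$. Neither $U$ nor $G_\B^r$ involves $\xi_\mu^0$ or $\xi_\mu^j$. Exchanging these two indices shows that
\begin{equation*}
I(V;G_\B^r|U)\le m .
\end{equation*}

The list $U$ contains $G_\A^r$ and is contained in $G_\A^{r'}$. By \eqref{eq:flat}, both $e_U(m)-e_U(m')$ and $e(\A,s)-e_U(m)$ are at most $\eta$. In the same way, $V$ lies between $G_{\A^+}^r$ and $G_{\A^+}^{r'}$, and $e(\A^+,s)-e_V(m)\le\eta$.

Since $m/(m'-m)=O(\eta)$, Lemma~\ref{lem:orth} with $U'=G_\B^r$ gives $|\ip{p_V-p_U}{\phi}|=O(\sqrt\eta)$. By \eqref{eq:pinsker}, replacing $p_U$ by $p_\A$ and $p_V$ by $p_{\A^+}$ changes the inner product by at most $2\sqrt{2\eta}$. This proves \eqref{eq:orth}.

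\textit{Step 4: One more label reveals little about a packet.}
Let $h:=F-\kappa$. Choose $\omega=(N,v_1,\ldots,v_h)$ uniformly, where $N$ is a $\kappa$-dimensional subspace and $v_1,\ldots,v_h\in\GF^F$ are linearly independent modulo $N$. For $0\le t\le h$, put
\begin{equation*}
\A_t(\omega):=\{(\ell',v)\in\Lab:v\notin N\}\setminus\{(\ell,v_{t+1}),\ldots,(\ell,v_h)\}.
\end{equation*}
Thus $\A_t=\A_{t-1}\cup\{(\ell,v_t)\}$, and $\A_h$ does not depend on $\ell$.

Fix $t\ge1$, and let $\psi_\omega:=p_{\A_t(\omega)}-p_{\A_{t-1}(\omega)}$. Suppose that a second choice $\omega'$ has $v_t\in N'$. Then the label $(\ell,v_t)$ lies in neither $\A_{t-1}(\omega)$ nor $\A_t(\omega')$. So \eqref{eq:orth}, with $\B=\A_t(\omega')$ and $\phi=\psi_{\omega'}$, gives $|\ip{\psi_\omega}{\psi_{\omega'}}|=O(\sqrt\eta)$. In view of \eqref{eq:proj}, Lemma~\ref{lem:spectral} applies to $(N,v_t,\psi_\omega)$ and yields
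\begin{equation*}
\E_\omega\|\psi_\omega\|^2\le3\cdot2^{-\kappa}+O(\eta^{1/4}).
\end{equation*}
Now apply Lemma~\ref{lem:info} and Jensen's inequality, and sum over $t$. As $\sqrt3/\ln2<5/2$,
\begin{equation}\label{eq:vertical}
\E_\omega\big[e(\A_0,s)-e(\A_h,s)\big]\le\tfrac52\,h\,2^{(f-\kappa)/2}+O(\eta^{1/8}).
\end{equation}

\textit{Step 5: Decoding.}
Fix $\omega$. Let $u_t$ be the vector with $u_t\cdot v_t=1$ that annihilates $N$ and every $v_{t'}$ with $t'\ne t$. The type $\tau=(\ell,u_t,v_t)$ has $\set{K}_\tau\subseteq\A_{t-1}$. Consider the receiver of this type whose indices agree with the demand. Its cache is an entry of $G_{\A_{t-1}}^r$, and its requested message is an entry of $G_{\A_t}^r$. Put $\bar m:=m_{\ell S}=\lceil c^{(\ell)}n\rceil$. By \eqref{eq:dec}, \eqref{eq:unknown} and $\gamma_0\le\eta c^{(\ell)}$,
\begin{equation*}
(\rho-\eta)\bar m-o(n)\le H(T^{\bar m}|G_{\A_{t-1}}^r)-H(T^{\bar m}|G_{\A_t}^r).
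\end{equation*}
Summing over $t$ gives
\begin{align*}
h(\rho-\eta)\bar m-o(n)&\le H(T^{\bar m}|G_{\A_0}^r)-H(T^{\bar m}|G_{\A_h}^r)\\
&\le mf+\bar m\,e(\A_0,s)-\bar m\,e(\A_h,\ell S),
\end{align*}
where the last step uses the monotonicity of $e_U(m)$ in $m$ and in $U$. Divide by $\bar m$, note that $m/\bar m=O(\eta)$, and average over $\omega$. By \eqref{eq:vertical} and $s\ge(\ell-1)S$,
\begin{equation}\label{eq:level}
h\rho\le\E_\omega\big[e(\A_h,(\ell-1)S)-e(\A_h,\ell S)\big]+\tfrac52\,h\,2^{(f-\kappa)/2}+O(\eta^{1/8}).
\end{equation}

\textit{Step 6: Summing over the levels.}
Because $\A_h$ does not depend on $\ell$, the first terms on the right of \eqref{eq:level} telescope over $\ell=1,\ldots,L$. Their sum is at most $f$. Hence
\begin{equation*}
\rho\le\frac{f}{hL}+\tfrac52\,2^{(f-\kappa)/2}+O(\eta^{1/8}).
\end{equation*}
The implied constant depends only on $F$. We may therefore fix $\eta$ in Section~\ref{sec:ach} so that the last term is at most $\frac12\,2^{-F/2}$. This gives \eqref{eq:main} for all $f$ and $\kappa$, and proves Theorem~\ref{thm:main}.

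\subsection{Proof of converse for the seven-receiver example}\label{sec:sevenproof}

Suppose that half the tuple of Section~\ref{sec:ex2} lies in $\C(1)$. Let $m_{\rm w}:=\lceil c_{\rm w}n\rceil$ and $m_{\rm s}:=\lceil c_{\rm s}n\rceil$.

Consider first a demand in which the seventh receiver requests $E$, which now has rate $c_{\rm w}$. By \eqref{eq:dec}, $H(T^{m_{\rm w}}|E)=o(n)$. Since $e_E$ is nonincreasing, $H(X^n|E)=o(n)$ as well. Every other receiver can thus recover each of its home messages, up to entropy $o(n)$, from $E$ and its cache $Z$. The cache is no larger than the home set, so
\begin{equation}\label{eq:forced}
H(Z\,|\,E,\text{home set})=o(n).
\end{equation}

Now take the main demand. Let $V_j$ consist of all messages except $A_j$, and let $U_j$ consist of all messages except $A_j$ and $A_{j+1}$. We apply \eqref{eq:dec} three times: to weak receiver $j$, given $V_j$ without $B_{j+1}$; to strong receiver $j-1$, given $V_j$; and to strong receiver $j$, given $U_j$. In each case \eqref{eq:forced} removes the cache term. We obtain, in turn,
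\begin{equation*}
H(T^{m_{\rm w}}|V_j)\le\frac{m_{\rm w}}2+o(n),\qquad H(T^{m_{\rm s}}|V_j)\ge\frac{m_{\rm s}}2-o(n),\qquad H(T^{m_{\rm s}}|U_j)\ge m_{\rm s}-o(n).
\end{equation*}
Because $c_{\rm w}<c_{\rm s}$, the first two bounds show that $e_{V_j}$ has mean at least $1/2-o(1)$ on $[m_{\rm w},m_{\rm s})$. It is therefore at least $1/2-o(1)$ throughout $[0,m_{\rm w})$, where its mean is at most $1/2+o(1)$. By monotonicity, for every fixed $\gamma\in(0,c_{\rm w})$,
\begin{equation*}
e_{V_j}(\lceil\gamma n\rceil)\to\tfrac12\qquad\text{and}\qquad e_{U_j}(\lceil\gamma n\rceil)\to1 .
\end{equation*}

Take $m=\lceil\gamma^2n\rceil$ and $m'=\lceil\gamma n\rceil$. Let $\psi_j:=p_{V_j}-p_{U_j}$ and $p_0:=(\frac12,\frac12)$. By Pinsker's inequality, $\|p_{U_j}-p_0\|\to0$. A binary law $(q,1-q)$ has entropy at least $4q(1-q)$, so $\|p_{V_j}-p_0\|^2\ge(1-e_{V_j}(m))/2$. Hence $\|\psi_j\|^2\ge\frac14-o(1)$.

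On the other hand, $I(V_j;V_{j+1}|U_j)=0$. Lemma~\ref{lem:orth} with $U'=V_{j+1}$ gives $|\ip{\psi_j}{\psi_{j+1}}|=O(\sqrt\gamma)+o(1)$ for small $\gamma$, and this covers all three pairs. Using \eqref{eq:proj} and $\ip{p_0}{\psi_j}=0$, we find
\begin{equation*}
0\le\Big\|g-p_0-\sum_j\psi_j\Big\|^2\le\frac12-\frac34+O(\sqrt\gamma)+o(1).
\end{equation*}
This is impossible for small $\gamma$ and large $n$, which proves Proposition~\ref{prop:seven}.

\end{document}
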